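\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HN}{H_N}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\title{Counting Orbits with the Same Heisenberg Bispectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Heisenberg bispectrum is a family of degree-six unitary invariants of the finite Heisenberg group $\HN$, built from the magnitudes of a vector and of its discrete Fourier transform. It was proposed as a way to separate generic orbits up to global phase. We ask how many orbits actually share its value. Equivalently, we ask how many solutions the discrete Pauli problem has for a typical vector in $\C^N$.

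There are exponentially many. Let $\kappa=2\pi e^{-1-\gamma}=1.2977\ldots$, where $\gamma$ is Euler's constant. With probability tending to one, a Gaussian vector shares its Heisenberg bispectrum with at least $\kappa^{N-o(N)}$ and at most $(\sqrt2\,\kappa)^{N+o(N)}$ orbits. The shortest list of candidates that contains the true orbit with any fixed probability $p\in(0,1)$ has length $\kappa^{N+o(N)}$.

The measurements are deterministic and $N$ is arbitrary. The proof rests on a lower bound for the Jacobian of the magnitude map and on a determinant inequality that compares the loss of all phases with the erasure of half the coordinates.
\end{abstract}

\maketitle

\section{Introduction}

Orbit recovery asks for invariants of low degree that determine a generic vector up to the action of a group \cite{bandeira,edidinkatz}. For the finite Heisenberg group $\HN$ acting on $\C^N$, Katz \cite{katz} introduced the \emph{Heisenberg bispectrum} $B^H$, a family of unitary invariants of degree six. He showed that it generically determines the magnitudes $|x_j|$ and $|\hat x[k]|$, each up to a cyclic shift. Recovering $x$ from these magnitudes is the discrete Pauli problem, which is also the problem treated by the algorithm of Gerchberg and Saxton \cite{gs}.

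It is asserted in \cite[Theorem 5.4, Corollary 5.5]{katz} that the solution is generically unique, so that $B^H$ separates generic orbits up to phase. However, the result invoked there \cite[Corollary 3.5]{beinert} requires the Fourier magnitude at all real frequencies. This amounts to $2N-1$ samples, whereas the discrete transform supplies $N$. In fact uniqueness fails. Parseval's identity makes one of the $2N$ magnitudes redundant, and Xu \cite{xu}, extending \cite{huang}, has shown by a mod~$2$ degree argument that any $2N-1$ magnitudes leave almost every vector with a second solution.

A twofold ambiguity would do little harm in applications, so it is natural to ask how large the ambiguity really is. Let $\Gamma=S^1\cdot\HN$ be the group generated by time shifts, modulations and all global phases. From now on an \emph{orbit} is a $\Gamma$-orbit.

\begin{remark}
The number of real solutions of a polynomial system need not be constant on a Zariski open set, so we count them for a \emph{typical} vector. Throughout, $\PP$ is the standard Gaussian measure on $\C^N$, with $\E|x_j|^2=1$. ``With high probability'' means with probability tending to $1$ as $N\to\infty$. In all estimates $N$ is large and the implied constants are absolute.
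\end{remark}

\begin{definition}
Let $\nu(x)$ be the number of orbits on which $B^H$ takes the value $B^H(x)$. For $0<p<1$, the \emph{list size} $L_N(p)$ is the least $L$ for which there is a $\Gamma$-invariant Borel set $\Omega$ with $\PP(\Omega)\ge p$ such that every fiber of $B^H$ contains at most $L$ orbits of $\Omega$.
\end{definition}

Thus $L_N(p)$ is the number of guesses that an optimal decoder needs in order to find the orbit with probability $p$. Generic separation would mean $\nu=L_N(p)=1$. We prove instead (Theorem~\ref{thm:main}) that
\[
L_N(p)=\kappa^{N+o(N)},\qquad \kappa=\frac{2\pi}{e^{1+\gamma}}=1.2977\ldots,
\]
and that $\kappa^{N-o(N)}\le\nu(x)\le(\sqrt2\,\kappa)^{N+o(N)}$ with high probability.

To our knowledge, the best previous lower bound for a typical vector is the bound $2$ from \cite{xu}, while B\'ezout's theorem gives the upper bound $4^N$. More is known when all the magnitudes are equal. Haagerup \cite{haagerup} then bounds the number of solutions by $\binom{2N-2}{N-1}$ for prime $N$. The solutions are the intersection points of two Clifford tori (see \cite{idel}), and there are at least $2^{N-1}$ if the intersection is transverse \cite{cho}. That lower bound is special to equal magnitudes. For random measurement matrices, recovery thresholds are studied in \cite{maillard}. In our problem the only randomness is in the signal.

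\subsection{Motivating examples}

\begin{example}[$N=2$]
The magnitudes of $x$ and $\hat x$ determine exactly $|x_0|$, $|x_1|$ and $\operatorname{Re}(x_0\bar x_1)$. Up to phase the solutions are $x$ and $\bar x$, and $\nu(x)=2$ for generic $x$.
\end{example}

\begin{example}[Other invariants of degree six]\label{ex:six}
The ambiguity is a property of $B^H$ and not of its degree. With $\zeta=e^{2\pi i/N}$, the numbers $a(k,l)=\sum_j\zeta^{jl}x_{j+k}\bar x_j$ determine $xx^*$, and $\Gamma$ acts on $a$ by multiplication by the characters of $\Z_N^2$. By the usual bispectrum argument \cite{bendory}, the products $a(s)a(t)\overline{a(s+t)}$ determine a nowhere vanishing $a$ up to a character. These invariants do separate generic orbits.
\end{example}

\section{The Heisenberg Bispectrum and the Magnitude Map}

Let $F=(N^{-1/2}\zeta^{-jk})$ be the unitary Fourier matrix and $\hat x=Fx$. The group $\HN$ is generated by the shift $x_j\mapsto x_{j+1}$ and the modulation $x_j\mapsto\zeta^jx_j$, and it acts irreducibly on $\C^N$. Put $y_j=|x_j|^2$ and $z_k=|\hat x[k]|^2$. Following \cite{katz},
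\[
B^H(x)=\bigl(\hat y[i]\,\hat y[j]\,\hat y[-i-j],\ \ \hat z[i]\,\hat z[j]\,\hat z[-i-j]\bigr)_{i,j\in\Z_N}.
\]

\subsection{Reduction to Pauli partners}

A \emph{partner} of $x$ is a circle $S^1x'$ such that $x'$ has the same $y$ and $z$ as $x$. We count $S^1x$ itself as a partner. Call $x$ \emph{nondegenerate} if $\hat y$ and $\hat z$ have no zero entry. This condition is $\Gamma$-invariant and holds almost surely.

\begin{lemma}\label{lem:reduce}
If $x$ is nondegenerate, each orbit on which $B^H=B^H(x)$ contains exactly one partner of $x$. In particular $\nu(x)$ is the number of partners of $x$.
\end{lemma}

\begin{proof}
A real vector with nowhere vanishing Fourier transform is determined up to cyclic shift by its bispectrum \cite{bendory}. So $B^H(x')=B^H(x)$ implies that $y'$ and $z'$ are shifts of $y$ and $z$, as in \cite[Theorem 5.3]{katz}. These shifts are unique because $\hat y[1]\hat z[1]\ne0$. Finally, $\Gamma/S^1=\Z_N^2$ acts by shifting $y$ and $z$ independently.
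\end{proof}

\subsection{The magnitude map}

It is convenient to treat time and frequency together. Put $n=2N$ and
\[
w=\bigl(x,\overline{Fx}\bigr)\in\C^n,\qquad
A=\begin{pmatrix}0&F^T\\F&0\end{pmatrix},\qquad
\Theta=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
\]
The matrix $A$ is symmetric and unitary. The map $x\mapsto w$ identifies $\C^N$ with the real subspace $\Lambda=\{w\in\C^n:Aw=\bar w\}$, and $\PP$ with the measure $(2\pi)^{-N}e^{-|w|^2/2}\,dw$ on $\Lambda$. The Hermitian inner product is real on $\Lambda$, so an orthonormal basis of $\Lambda$ is a unitary basis of $\C^n$.

Define $\mu(u)=(u_j(Au)_j)_{j=1}^n$ for $u\in\C^n$. On $\Lambda$ we have $\mu(w)=(y,z)$, which lies in the hyperplane $\mathcal H=\{\sum y_j=\sum z_k\}$ of $\R^n$. Let $J(w)$ be the product of the $n-1$ largest singular values of $d\mu_w:\Lambda\to\R^n$. By Sard's theorem, almost every fiber of $\mu|_\Lambda$ is a finite union of phase circles, each of length $2\pi|w|$. For phase-invariant $f\ge0$ the coarea formula reads
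\begin{equation}\label{eq:coarea}
\int_\Lambda fJ\,dw=\int_{\mathcal H}\ \sum_{\text{circles in }\mu^{-1}(\eta)}2\pi|w|\,f(w)\,d\eta .
\end{equation}

For $u\in\C^n$ with nonzero coordinates, set
\[
Z(u)=\diag\bigl((Au)_j/u_j\bigr),\qquad M(u)=Z(u)-A,
\]
and let $\Delta(u)$ be the product of the $n-1$ largest singular values of $M(u)$. Also put $\mathcal L(u)=\diag(Au)-\diag(u)A$, which equals $\diag(u)M(u)$.

\begin{lemma}\label{lem:T}
There is a homogeneous polynomial $T$ of degree $n-2$ such that the adjugate of $\mathcal L(u)$ is $T(u)\,u\mathbf 1^T$. Moreover, at points with nonzero coordinates,
\[
|T(u)|=|u|^{-2}\Delta(u)\prod_j|u_j|,\qquad J(w)=\sqrt n\,|w|\,|T(w)|\quad(w\in\Lambda).
\]
\end{lemma}

\begin{proof}
Since $M(u)$ is symmetric and kills $u$, we have $\adj M(u)=c\,uu^T$, with $|c||u|^2=\Delta(u)$. Hence $\adj\mathcal L(u)=T(u)u\mathbf 1^T$ with $T=c\prod u_j$. Both $u_1T$ and $u_2T$ are homogeneous polynomials of degree $n-1$, so $T$ is a polynomial. Finally $d\mu_w=\Theta\mathcal L(w)\Theta$, so $J(w)=\|\adj\mathcal L(w)\|$.
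\end{proof}

For $w\in\Lambda$ the matrix $W(w)=Z(w)^{-1}A$ is unitary. The singular values of $M(w)$ are the numbers $|1-\omega|$, where $\omega$ runs over the eigenvalues of $W(w)$. An element $g\in\Gamma$ acts on $\Lambda$ by the monomial unitary matrix $\tilde g=g\oplus\overline{FgF^*}$, and $W(\tilde gw)=\tilde gW(w)\tilde g^{-1}$. So the spectrum of $W$ and the function $\Delta$ are $\Gamma$-invariant.

\section{The Jacobian of the Magnitude Map}

In this section we show that $J=e^{-\gamma N+o(N)}$ with high probability. We fix
\[
\tau=N^{-1/12},\qquad m=N\tau,\qquad \ell=m\log^2N .
\]

\subsection{Equidistribution of the spectrum}

The \emph{discrepancy} of a probability measure on the circle is its largest deviation from the uniform measure on an arc. We use two classical facts \cite{kn}. By the Erd\H os--Tur\'an inequality, the discrepancy is $O(1/k_0+\sum_{k=1}^{k_0}|c_k|/k)$ for every $k_0$, where the $c_k$ are the Fourier coefficients. By Koksma's inequality, the integral of a function differs from its uniform mean by at most the discrepancy times its total variation.

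\begin{definition}
A vector $w\in\Lambda$ is \emph{regular} if
\begin{enumerate}
\item[(a)] $\bigl||w|^2-n\bigr|\le N^{2/3}$, \ $\bigl|\sum_j\log|w_j|+\gamma N\bigr|\le N^{2/3}$, and $\min_j|w_j|\ge1/N$;
\item[(b)] the empirical spectral measure of $W(w)$ has discrepancy at most $\tau$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
With high probability $w$ is regular.
\end{lemma}

\begin{proof}
Each half of $w$ has independent standard complex Gaussian entries, and $\E\log|w_j|=-\gamma/2$. So (a) follows from Chebyshev's inequality and a union bound.

For (b), let $\delta=N^{-1/10}$ and $\varphi(a)=a^2/\max(|a|,\delta)^2$. This function is $O(1/\delta)$-Lipschitz. The contraction $\widetilde W=\diag(\varphi(w_j))A$ satisfies $\E\operatorname{rank}(W-\widetilde W)\le n\delta^2$. Fix $k\ge1$ and put $t_j=(\widetilde W^k)_{jj}$ and $t=n^{-1}\sum_jt_j$.

Multiply $w_j$ by $e^{i\alpha}$, keep the rest of its half fixed, and recompute the other half. This preserves $\PP$ and moves each coordinate of the other half by at most $2|w_j|N^{-1/2}$. Up to an error of norm $O(\epsilon_j)$, where $\epsilon_j=|w_j|/(\delta\sqrt N)$, the effect on $\widetilde W$ is to multiply row $j$ by $e^{2i\alpha}$. Thus $t$ changes by $O(k/n+k\epsilon_j)$. Up to $O(k\epsilon_j)$, the entry $t_j$ becomes a polynomial in $e^{2i\alpha}$ with no constant term. Averaging over $\alpha$ gives $\E\,t_j\bar t=O(kN^{-2/5})$, and averaging over $j$ gives the same bound for $\E|t|^2$.

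Since $|\tr W^k-\tr\widetilde W^k|\le2k\operatorname{rank}(W-\widetilde W)$, we obtain $\E|n^{-1}\tr W^k|=O(kN^{-1/5})$. The Erd\H os--Tur\'an inequality with $k_0=\lceil N^{1/10}\rceil$ bounds the expected discrepancy by $O(N^{-1/10})=o(\tau)$.
\end{proof}

Let $w$ be regular. The function $\log\max(|1-e^{i\theta}|,\tau)$ has mean $O(\tau)$ and variation $O(\log N)$. By Koksma's inequality and Weyl's perturbation bound, the singular values $\sigma_i$ of any matrix within distance $1/N$ of $M(w)$ satisfy
\begin{equation}\label{eq:sv}
\#\{i:\sigma_i\le\tau\}=O(m),\qquad \prod_i\max(\sigma_i,\tau)=e^{O(m\log N)}.
\end{equation}
If $u\in\C^n$ and $|u-w|\le N^{-3}$, then $u_j/w_j=1+O(N^{-2})$ and $\|Z(u)-Z(w)\|=O(N^{-2})$. So Lemma~\ref{lem:T} gives
\begin{equation}\label{eq:upper}
|T(u)|\le e^{-\gamma N+O(\ell)}\qquad\text{for }|u-w|\le N^{-3}.
\end{equation}

\subsection{The small singular values}

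A matching lower bound requires control of the $O(m)$ smallest singular values. The usual random matrix arguments are not available, because the phases of $x$ and $\hat x$ are strongly dependent. We first find a single nearby complex point at which $T$ is large.

\begin{proposition}[A nearby point]\label{prop:near}
If $w$ is regular, there is $u\in\C^n$ with $|u-w|\le N^{-9}$ and $|T(u)|\ge e^{-\gamma N-O(\ell)}$.
\end{proposition}

\begin{proof}
Write $M=M(w)$ and $Z=Z(w)$. A set in a subscript denotes a principal submatrix, and the empty determinant is $1$.

\emph{Step 1: a well-conditioned block.} We use the maximal volume principle (compare \cite{gt}). Let $t=\tau/(2n)$ and choose $S\subseteq\{1,\dots,n\}$ maximizing $t^{|S|}|\det M_{S^c}|$. Then $M_{S^c}$ is invertible, and $S\neq\emptyset$ because $\det M=0$.

Compare $S$ with the sets obtained by adding one or two elements. This shows that the principal minors of $M_{S^c}^{-1}$ of orders $1$ and $2$ have modulus at most $t^{-1}$ and $t^{-2}$. By symmetry all its entries have modulus at most $\sqrt2/t$, so $\|M_{S^c}^{-1}\|\le N^3/2$.

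Removing elements instead shows that the Schur complement of $M_{S^c}$ in $M$ has entries of modulus at most $\sqrt2\,t$, and hence norm at most $\tau$. So $M$ is within $\tau$ of a matrix of rank $n-|S|$, and \eqref{eq:sv} gives $|S|=O(m)$.

\emph{Step 2: a triangle inequality.} Let $\lambda=N^{-14}$. For $\xi\in\C^n$ with all $|\xi_j|\le\lambda/2$, put
\[
M^\xi=(1+\lambda)Z+\diag(\xi)-A,\qquad G(\xi)=(M^\xi)^{-1}.
\]
The diagonal entries of $M^\xi$ have modulus at least $1+\lambda/2$ and $A$ is unitary, so the inverse exists and $\|G(\xi)\|\le2/\lambda$. Let $g_{ij}$ be the geometric mean of $|G_{ij}|$ over the torus $|\xi_1|=\dots=|\xi_n|=\lambda/2$. We claim that
\begin{equation}\label{eq:tri}
g_{ij}\ge|G_{ij}(0)|,\qquad g_{ij}\ge\frac\lambda4\,g_{il}\,g_{lj}\qquad\text{for all }i,j,l.
\end{equation}
The first inequality is subharmonicity. For the second, fix all variables except $s=\xi_l$, and let $G^\circ$ be the value of $G$ at $s=0$. The Sherman--Morrison formula gives
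\[
G_{ij}=\frac{G^\circ_{ij}+s(G^\circ_{ij}G^\circ_{ll}-G^\circ_{il}G^\circ_{lj})}{1+sG^\circ_{ll}},\qquad
G_{il}=\frac{G^\circ_{il}}{1+sG^\circ_{ll}},\qquad
G_{lj}=\frac{G^\circ_{lj}}{1+sG^\circ_{ll}}.
\]
The denominator has no zero in $|s|\le\lambda/2$. By Jensen's formula, the geometric means of $|G_{il}|$ and $|G_{lj}|$ over $|s|=\lambda/2$ are $|G^\circ_{il}|$ and $|G^\circ_{lj}|$. That of $|G_{ij}|$ is
\[
\max\Bigl(|G^\circ_{ij}|,\ \frac\lambda2\,|G^\circ_{ij}G^\circ_{ll}-G^\circ_{il}G^\circ_{lj}|\Bigr)\ge\frac\lambda4\,|G^\circ_{il}G^\circ_{lj}|,
\]
where we used $|G^\circ_{ll}|\le2/\lambda$. Averaging logarithms over the other variables proves \eqref{eq:tri}.

\emph{Step 3: expansion.} Join $i\ne j$ by an edge when $|G_{ij}(0)|\ge1/(20n)$. Let $Q$ be a set of at most $N$ vertices, $a$ of them in the first half and $b$ in the second. Let $\partial Q$ be its set of outside neighbors and $\Pi$ the coordinate projection onto $Q$. The commutator $[\Pi,A]$ has operator norm at most $1$. Because $|F_{kj}|^2=1/N$, its squared Hilbert--Schmidt norm is $2(a+b-2ab/N)\ge|Q|$.

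On the other hand, $[\Pi,A]=M^0[\Pi,G(0)]M^0$ and $\|M^0\|\le3$. Outside the rows and columns indexed by $\partial Q$, the entries of $[\Pi,G(0)]$ are smaller than $1/(20n)$. So $[\Pi,A]$ is within Hilbert--Schmidt distance $9/20$ of a matrix of rank at most $2|\partial Q|$. It follows that $|Q|\le2|\partial Q|+(9/20)^2$, that is, $|\partial Q|\ge|Q|/2$.

Balls in the graph therefore grow by a factor of at least $3/2$ until they contain more than half of the vertices. Hence any two vertices, equal or not, are joined by a nonempty walk of length $O(\log N)$. By \eqref{eq:tri},
\[
g_{ij}\ge e^{-O(\log^2N)}\qquad\text{for all }i,j.
\]
Fix $o\in S$. We can now choose $\xi$ on the torus so that $v=G(\xi)e_o$ satisfies $\prod_{j\in S}|v_j|\ge e^{-O(\ell)}$. Also $|\det M^\xi|\ge e^{-O(\ell)}$, by \eqref{eq:sv} and the bound $\|G(\xi)\|\le2/\lambda$.

\emph{Step 4: restriction to a subspace.} Let $V=\{u:(M^\xi u)_j=0\text{ for all }j\notin S\}$. Whenever $(M^\xi u)_j=0$, row $j$ of $\mathcal L(u)$ is $u_j$ times row $j$ of $M^\xi$. The $(o,o)$ cofactor of $\mathcal L(u)$ is $u_oT(u)$. Therefore
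\[
u_oT(u)=P(u)\prod_{j\notin S}u_j\qquad(u\in V),
\]
where $P(u)$ is the same cofactor with the rows outside $S$ replaced by those of $M^\xi$. The polynomial $P$ is homogeneous of degree only $|S|-1$. Since $(M^\xi v)_j=0$ for all $j\ne o$, we have $v\in V$ and
\[
P(v)=G_{oo}(\xi)\det M^\xi\prod_{j\in S\setminus\{o\}}v_j=\det M^\xi\prod_{j\in S}v_j .
\]
Thus $|P(v)|\ge e^{-O(\ell)}$.

By Step 1, $\|(M^\xi_{S^c})^{-1}\|\le N^3$. So there is a unique $u'\in V$ that agrees with $w$ on $S$, and $|u'-w|\le N^3|M^\xi w|\le N^{-10}$. The polynomial $s\mapsto P(u'+sv)$ has leading coefficient $P(v)$. Hence for some $s$ with $|s|=\lambda^2$, the point $u=u'+sv$ satisfies $|P(u)|\ge\lambda^{2|S|}|P(v)|\ge e^{-O(\ell)}$. We have $|u-w|\le N^{-10}+2\lambda\le N^{-9}$, and condition (a) gives $|u_o|^{-1}\prod_{j\notin S}|u_j|\ge e^{-\gamma N-O(\ell)}$.
\end{proof}

To pass from one complex point to most real points we use the Carbery--Wright inequality \cite[Theorem 8]{cw}. If $P$ is a nonzero polynomial of degree at most $d$ and $g$ is a standard Gaussian vector of any dimension, then $|P(g)|\le\alpha^d\|P(g)\|_{L^2}$ has probability $O(d\alpha)$.

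\begin{definition}
A regular vector $w$ is \emph{good} if $\Delta(w)\ge\exp(-N^{0.95})$.
\end{definition}

\begin{theorem}[The typical Jacobian]\label{thm:jac}
With high probability $w$ is good. The set of good vectors is $\Gamma$-invariant, and uniformly on it $\Delta=e^{o(N)}$ and $J=e^{-\gamma N+o(N)}$.
\end{theorem}

\begin{proof}
The second sentence follows from \eqref{eq:sv}, Lemma~\ref{lem:T} and the remarks after that lemma. For the first, fix a regular $w$. By \eqref{eq:upper} and Proposition~\ref{prop:near}, there is an absolute constant $C$ such that
\[
f(h)=e^{\gamma N-C\ell}\,T(w+N^{-9}h)
\]
is bounded by $1$ on the complex ball $|h|\le N^6$, while $|f(h_0)|\ge e^{-O(\ell)}$ for some $|h_0|\le1$. Let $P$ be the Taylor polynomial of $f$ of degree $d=\lceil\ell\rceil$. Cauchy's estimates give $|f-P|\le N^{-5d}$ for $|h|\le N$. In particular $|P(h_0)|\ge e^{-O(d)}$.

Let $g$ be a standard Gaussian vector in $\Lambda$. Expand $P$ in orthonormal Hermite polynomials, using an orthonormal basis of $\Lambda$. There are at most $(n+1)^d$ terms, and each basis polynomial is at most $e^{O(d)}$ at $h_0$. By Cauchy--Schwarz, $\|P(g)\|_{L^2}\ge N^{-d}$. The Carbery--Wright inequality with $\alpha=N^{-2}$ gives $|P(g)|\ge N^{-3d}$ with high probability. Also $|g|\le N$ with high probability, and then $|f(g)|\ge N^{-4d}$. These bounds are uniform in $w$.

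Now let $w$ be random and independent of $g$. Then $w+N^{-9}g$ has the law of $(1+N^{-18})^{1/2}w$, and $T$ is homogeneous of degree $n-2$. By Lemma~\ref{lem:regular}, with high probability $w$ is regular and $|T(w)|\ge e^{-\gamma N-O(\ell\log N)}$. Then $\Delta(w)\ge e^{-O(\ell\log N)}$, and $\ell\log N=o(N^{0.95})$.
\end{proof}

\section{Collisions of Magnitudes}

For the upper bounds we need to know that $(y,z)$ is about as spread out as two independent vectors of magnitudes would be. We prove this by bounding the chance that two independent signals have nearly the same magnitudes.

\subsection{Phases versus erasures}

Let $D_\theta=\diag(e^{i\theta_j})$ with independent uniform angles, and let $S$ now be a uniformly random subset of $\{1,\dots,n\}$. The next inequality is in the spirit of Samorodnitsky's comparison of noise with erasures on the Boolean cube \cite{sam}.

\begin{theorem}[Determinant inequality]\label{thm:det}
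For every positive definite Hermitian $n\times n$ matrix $R$,
\[
\E_\theta\det\Bigl(\frac{R+D_\theta RD_\theta^*}2\Bigr)^{-1}\le\exp\bigl(-2\,\E_S\log\det R_S\bigr).
\]
\end{theorem}

\begin{proof}
For a subspace $V\subseteq\C^n\oplus\C^n$, let $d(V)$ be the determinant of the form $R\oplus R$ in an orthonormal basis of $V$. Let $P_j$ be the plane spanned by $(e_j,0)$ and $(0,e_j)$, and let $l_j\subset P_j$ be the line spanned by $(e_j,e^{-i\theta_j}e_j)$. The left side of the inequality is $\E\,d(l_1\oplus\dots\oplus l_n)^{-1}$.

Suppose $V\perp P_j$, and let $B$ be the $2\times2$ Schur complement of $V$ in the form on $V\oplus P_j$. Then $d(V\oplus P_j)=d(V)\det B$, and
\[
d(V\oplus l_j)=d(V)\Bigl(\frac{B_{11}+B_{22}}2+\operatorname{Re}(B_{12}e^{-i\theta_j})\Bigr).
\]
The mean of $(a+b\cos\theta)^{-1}$ is $(a^2-b^2)^{-1/2}$, and $\frac14(B_{11}+B_{22})^2-|B_{12}|^2\ge\det B$. Hence
\begin{equation}\label{eq:step}
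\E_{\theta_j}\,d(V\oplus l_j)^{-1}\le d(V)^{-1/2}\,d(V\oplus P_j)^{-1/2}.
\end{equation}
For $Q\subseteq\{1,\dots,k\}$ put
\[
a_k(Q)=\log\E\,d\Bigl(\bigoplus_{j\in Q}P_j\oplus\bigoplus_{j>k}l_j\Bigr)^{-1}.
\]
Apply \eqref{eq:step} to $\theta_k$ and Cauchy--Schwarz to the later angles. This gives
\[
a_{k-1}(Q)\le\tfrac12a_k(Q)+\tfrac12a_k(Q\cup\{k\})\qquad\text{for }Q\subseteq\{1,\dots,k-1\}.
\]
Iterating, $a_0(\emptyset)\le\E_Sa_n(S)=-2\,\E_S\log\det R_S$.
\end{proof}

\subsection{Random principal minors}

The covariance matrix of $(x,\hat x)$ is $I+U$, where
\[
U=\begin{pmatrix}0&F^*\\F&0\end{pmatrix}.
\]
Its principal minors are governed by random submatrices of $F$, whose limiting singular value distribution was found by Farrell \cite{farrell}. We need a rate of convergence, so we give a direct argument. It uses the following consequence of \cite[Theorem 2]{bblm}. Let $f$ be a function of independent uniform signs, let $f^{(l)}$ be its value with the $l$th sign flipped, and let $p\ge2$. Then
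\begin{equation}\label{eq:bblm}
\|f-\E f\|_{L^p}\le O(\sqrt p)\,\Bigl\|\Bigl(\sum_l|f-f^{(l)}|^2\Bigr)^{1/2}\Bigr\|_{L^p}.
\end{equation}

\begin{lemma}\label{lem:minors}
If $R=(1+\varepsilon)I+U$ with $N^{-20}\le\varepsilon\le1$, then $2\,\E_S\log\det R_S\ge-n\log2-o(N)$.
\end{lemma}

\begin{proof}
Let $D$ be diagonal, equal to $1$ on $S$ and to $-1$ elsewhere. Then
\[
\varepsilon I+\tfrac12(D+U)^2=R_S\oplus(\Theta R\Theta)_{S^c},\qquad (D+U)^2=(I+DU)^*(I+DU).
\]
So $2\,\E\log\det R_S=\E\sum_\omega\log(\varepsilon+\frac12|1+\omega|^2)$, where $\omega$ runs over the eigenvalues of the unitary matrix $DU$. The summand has variation $O(\log N)$ and uniform mean at least $-\log2$. By the Koksma and Erd\H os--Tur\'an inequalities, it is enough to show that $n^{-1}\E\tr(DU)^k=O(N^{-1/3})$ for $1\le k\le k_0=\lceil\log^2N\rceil$.

Put $U_k=U(DU)^k$, and let $b_k$ be the largest modulus of an entry of $U_0,\dots,U_k$. Then $b_0=N^{-1/2}$. Since $(DU)^k=DU_{k-1}$, it suffices to prove $\E\,b_{k_0}\le N^{-1/3}$.

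We first bound the mean of $U_k$. For odd $k$ it vanishes, by the symmetry $D\mapsto-D$. For even $k$ the diagonal blocks of $U_k$ vanish. If $g\in\HN$, the monomial matrix $g\oplus FgF^*$ commutes with $U$, and conjugation by it preserves the law of $D$. It therefore commutes with $\E U_k$. By Schur's lemma, the off-diagonal blocks of $\E U_k$ are multiples of $F^*$ and $F$. As $\|\E U_k\|\le1$, every entry of $\E U_k$ has modulus at most $N^{-1/2}$.

Next let $U_k'$ be obtained by flipping $D_{ll}$. Telescoping in the two possible orders gives
\[
U_k'-U_k=-2D_{ll}\sum_{a+b=k-1}U_ae_le_l^TU_b'=-2D_{ll}\sum_{a+b=k-1}U_a'e_le_l^TU_b .
\]
The second expression shows that $|(U_b')_{lj}|\le2\sum_{c\le b}|(U_c)_{lj}|$. Substituting this into the first,
\[
|(U_k'-U_k)_{ij}|\le4\sum_{a+c\le k-1}|(U_a)_{il}|\,|(U_c)_{lj}|.
\]
In each term one of $a,c$ is at most $k/2$, and the other factor has $\ell^2$ norm $1$ as a function of $l$. So the right side has $\ell^2$ norm at most $4k^2b_{\lfloor k/2\rfloor}$.

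Apply \eqref{eq:bblm} with $p=\log N$. For this $p$, a maximum over $N^{O(1)}$ entries costs only a constant factor in $L^p$. We get
\[
\|b_k\|_{L^p}\le O\bigl(k_0^2\sqrt{\log N}\bigr)\,\|b_{\lfloor k/2\rfloor}\|_{L^p}\qquad(1\le k\le k_0).
\]
After $O(\log k_0)$ iterations, $\|b_{k_0}\|_{L^p}\le N^{-1/2}e^{O((\log\log N)^2)}\le N^{-1/3}$.
\end{proof}

\subsection{The collision bound}

Let $r=N^{-6}$. For $w,w'\in\Lambda$ define
\[
K(w,w')=r^{-2n}\,\E_\theta\exp\bigl(-|w-D_\theta w'|^2/r^2\bigr),\qquad q(w)=\int_{|w'|^2\le2n}K(w,w')\,dw'.
\]
The kernel $K$ depends only on $\mu(w)$ and $\mu(w')$, and $q$ is $\Gamma$-invariant.

\begin{proposition}\label{prop:collision}
We have $\int_{|w|^2\le2n}q(w)\,dw\le(2\pi)^{2N}e^{o(N)}$.
\end{proposition}

\begin{proof}
Let $w$ and $w'$ be independent, each distributed as $\sqrt N$ times a standard Gaussian vector in $\Lambda$. Their magnitudes are those of circular complex Gaussian vectors with covariance $N(I+U)$. Take $R$ as in Lemma~\ref{lem:minors} with $\varepsilon=r^2/(2N)$. Gaussian integration, Theorem~\ref{thm:det} and Lemma~\ref{lem:minors} give
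\[
\E K(w,w')=(2N)^{-n}\,\E_\theta\det\Bigl(\frac{R+D_\theta RD_\theta^*}2\Bigr)^{-1}\le N^{-n}e^{o(N)}.
\]
On the ball $|w|^2\le2n$, each of the two vectors has density at least $e^{-2}(2\pi N)^{-N}$.
\end{proof}

\section{Counting Heisenberg Orbits}

\subsection{The lower bound}

\begin{theorem}[Short lists fail]\label{thm:lower}
Let $\Omega\subseteq\Lambda$ be a phase-invariant Borel set that meets every fiber of $\mu$ in at most $L$ circles. Then $\PP(\Omega)\le o(1)+L\kappa^{-N+o(N)}$, uniformly in $\Omega$ and $L$.
\end{theorem}

\begin{proof}
On good vectors the Gaussian density is $(2\pi e)^{-N}e^{o(N)}$ and $1/J=e^{\gamma N+o(N)}$. Their images lie in the set $\{\eta\in\mathcal H:\eta_j\ge0,\ \sum\eta_j\le n+N^{2/3}\}$. Its volume is at most
\[
\sqrt n\,\frac{(n+N^{2/3})^{n-1}}{(n-1)!}=e^{2N+o(N)}.
\]
By \eqref{eq:coarea}, the good part of $\Omega$ has probability at most
\[
L\,(2\pi e)^{-N}e^{\gamma N}e^{2N}e^{o(N)}=L\kappa^{-N+o(N)}.
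\]
The rest has probability $o(1)$ by Theorem~\ref{thm:jac}.
\end{proof}

\subsection{Counting good partners}

Put $\rho=Nr=N^{-5}$. We show that each cluster of good partners of radius about $\rho$ contributes a definite amount to $q$, and that clusters are small.

\begin{lemma}\label{lem:mass}
If $w$ is good, then $\int_{h\in\Lambda,\ |h|\le\rho}K(w,w+h)\,dh\ge e^{\gamma N-o(N)}$.
\end{lemma}

\begin{proof}
Put $a_j=|w_j|$ and $b_j=|w_j+h_j|=a_j(1+O(N^{-4}))$. Using $|a-e^{i\theta}b|^2\le(a-b)^2+ab\theta^2$ and integrating over the angles, we find
\[
K(w,w+h)\ge(1-o(1))\,(2\sqrt\pi\,r)^{-n}\,e^{-|a-b|^2/r^2}\prod_ja_j^{-1}.
\]
Now $b-a=\diag(2a_j)^{-1}d\mu_w\,h+O(N|h|^2)$. The linear map here has singular values $\sigma_i/2$, where the $\sigma_i$ are those of $M(w)$. Put $\tilde\sigma_i=\max(\sigma_i,\tau)$. Since $N\rho^3=o(r^2)$, in suitable orthonormal coordinates $s_i$ of $h$ we have
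\[
|a-b|^2\le\tfrac14\sum_i\tilde\sigma_i^2s_i^2+o(r^2).
\]
The integral of $\exp(-\sum\tilde\sigma_i^2s_i^2/4r^2)$ over $\Lambda$ is $(2\sqrt\pi\,r)^n\prod\tilde\sigma_i^{-1}$. At least half of it comes from $|h|\le\rho$, by Markov's inequality and the bound $2nr^2/\tau^2\le\rho^2/2$. So the integral in the lemma is at least $\frac14\prod a_j^{-1}\prod\tilde\sigma_i^{-1}$. Now apply (a) and \eqref{eq:sv}.
\end{proof}

Represent each good circle by its point with $w_1>0$. The next proof combines Taylor approximation with B\'ezout's theorem, in the manner of Yomdin \cite{yomdin}.

\begin{lemma}\label{lem:cluster}
If $w$ is a good representative, at most $N^{O(m)}$ good representatives $w'$ satisfy $\mu(w')=\mu(w)$ and $|w'-w|\le2\rho$.
\end{lemma}

\begin{proof}
Let $e$ be a unit normal to $\mathcal H$, and define $\Phi:\Lambda\to\R^n$ by $\Phi(u)=\mu(u)+(\operatorname{Im}u_1)e$. Each $w'$ in question solves $\Phi(w')=\Phi(w)$. The kernel of $d\mu_{w'}$ is spanned by $i\Theta w'$, so
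\[
|\det d\Phi_{w'}|=J(w')\,w_1'/|w'|\ge e^{-N}.
\]
As $\|d\Phi_{w'}\|\le N$, it follows that $\|d\Phi_{w'}^{-1}\|\le e^{N^2}$.

By (a) and \eqref{eq:sv}, the number $k$ of singular values of $d\Phi_w$ below $N^{-2}$ is $O(m)$. In singular coordinates $h=(a,b)\in\R^k\times\R^{n-k}$ we can write
\[
\Phi(w+h)-\Phi(w)=\bigl(\Phi_1(h),\ Bb+Q(h)\bigr).
\]
Here $\|B^{-1}\|\le N^2$, and $Q$ is quadratic with $|Q(h)|\le|h|^2$ for all complex $h$. For complex $|a|\le N^{-3}$, the map $b\mapsto-B^{-1}Q(a,b)$ is a contraction of the ball $|b|\le N^{-3}$. Its fixed point $b(a)$ is holomorphic in $a$. If $k=0$ there is only one solution, so assume $k\ge1$.

The map $\Psi(a)=\Phi_1(a,b(a))$ into $\C^k$ is holomorphic and bounded by $1$ on $|a|\le N^{-3}$. Distinct $w'$ give distinct zeros $a'$ of $\Psi$, with $|a'|\le2\rho$. At each of them $d\Psi^{-1}$ is a block of $d\Phi_{w'}^{-1}$, so it has norm at most $e^{N^2}$.

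On $|a|\le N^{-4}$, the second derivative of $\Psi$ is $O(N^6)$, and $\Psi$ differs from its Taylor polynomial $\Psi_0$ of degree $N^3$ by at most $N^{-N^3}$. The first bound shows that the balls of radius $e^{-2N^2}$ about the points $a'$ are disjoint. On the boundary of such a ball, $|d\Psi_{a'}(a-a')|\ge e^{-3N^2}$, while $\Psi_0$ differs from this linear term by $O(N^6e^{-4N^2})$. By Rouch\'e's theorem in $\C^k$, each ball contains an isolated zero of $\Psi_0$. By B\'ezout's theorem there are at most $N^{3k}$ such zeros.
\end{proof}

\begin{theorem}[Good partners]\label{thm:upper}
There are $\Gamma$-invariant Borel sets $\Omega_N$ of good nondegenerate vectors, with $\PP(\Omega_N)\to1$, such that every vector in $\Omega_N$ has at most $\kappa^{N+o(N)}$ good partners.
\end{theorem}

\begin{proof}
The Gaussian density on good vectors is $(2\pi e)^{-N}e^{o(N)}$. So Proposition~\ref{prop:collision} gives $\E[q\mathbf 1_{\rm good}]\le(2\pi/e)^Ne^{o(N)}$. Let $\Omega_N$ consist of the good nondegenerate $w$ with $q(w)\le N\,\E[q\mathbf 1_{\rm good}]$. Its probability tends to $1$ by Theorem~\ref{thm:jac} and Markov's inequality.

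Fix $w\in\Omega_N$. Among the representatives of its good partners, choose a maximal family with mutual distances greater than $2\rho$. The balls of radius $\rho$ about its members are disjoint and lie in $|w'|^2\le2n$. Since $K$ depends only on magnitudes, Lemma~\ref{lem:mass} shows that each ball contributes at least $e^{\gamma N-o(N)}$ to $q(w)$. The family therefore has at most
\[
(2\pi/e)^Ne^{-\gamma N}e^{o(N)}=\kappa^{N+o(N)}
\]
members. By maximality and Lemma~\ref{lem:cluster}, the number of good partners is larger by a factor of at most $N^{O(m)}=e^{o(N)}$.
\end{proof}

\subsection{Counting all partners}

\begin{lemma}\label{lem:maxdelta}
For every $w\in\Lambda$ with nonzero coordinates, $\Delta(w)\le2^{N/2+o(N)}$.
\end{lemma}

\begin{proof}
Let $\omega_1=1,\omega_2,\dots,\omega_N$ be the eigenvalues of the product of the two off-diagonal blocks of $W$. The eigenvalues of $W$ are $\pm\sqrt{\omega_i}$, so $\Delta=2\prod_{i\ge2}|1-\omega_i|$.

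The sum $\sum\omega_i$ has the form $\sum_{j,k}a_jb_kF_{kj}^2$ with $|a_j|=|b_k|=1$. The matrix with entries $F_{kj}^2=N^{-1/2}F_{2k,j}$ has norm at most $\sqrt{2/N}$, because each row of $F$ occurs at most twice. Hence $|\sum\omega_i|\le\sqrt{2N}$, and $\sum|1-\omega_i|^2\le2N+2\sqrt{2N}$. The inequality of arithmetic and geometric means completes the proof.
\end{proof}

\begin{theorem}[All partners]\label{thm:all}
With high probability, $w$ has at most $(\sqrt2\,\kappa)^{N+o(N)}$ partners.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:jac} the polynomial $T$ is nonzero, so $J>0$ almost everywhere and $\mu(w)$ is almost surely a regular value. On a fiber of $\mu$, the norm, the Gaussian density and $J/\Delta$ are constant. So \eqref{eq:coarea} says that, given $\mu(w)$, each partner has conditional probability proportional to $1/\Delta$.

Vectors that are not good have probability $o(1)$. By Markov's inequality, with high probability the good partners carry at least half of the conditional probability. If also $w\in\Omega_N$, then
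\[
\sum_{\text{partners}}\frac1\Delta\le2\sum_{\text{good partners}}\frac1\Delta\le\kappa^{N+o(N)}.
\]
By Lemma~\ref{lem:maxdelta}, each term on the left is at least $2^{-N/2-o(N)}$.
\end{proof}

\section{Summary and Discussion}

\begin{theorem}[Main result]\label{thm:main}
Let $\kappa=2\pi e^{-1-\gamma}$, and let $x$ be a standard Gaussian vector in $\C^N$.
\begin{enumerate}
\item Almost surely, $\nu(x)$ is the number of vectors, up to global phase, with the same magnitudes and the same Fourier magnitudes as $x$.
\item For every $\epsilon\in(0,1)$, with probability tending to one,
\[
(\kappa-\epsilon)^N\le\nu(x)\le(\sqrt2\,\kappa+\epsilon)^N .
\]
\item For every fixed $p\in(0,1)$,
\[
\lim_{N\to\infty}L_N(p)^{1/N}=\kappa .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is Lemma~\ref{lem:reduce}. For the lower bound in (2), apply Theorem~\ref{thm:lower} to the set of vectors with at most $(\kappa-\epsilon)^N$ partners. The upper bound is Theorem~\ref{thm:all}.

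For (3), let $\Omega$ be a $\Gamma$-invariant set of nondegenerate vectors. By Lemma~\ref{lem:reduce}, it meets every fiber of $B^H$ in at most $L$ orbits if and only if it meets every fiber of $\mu$ in at most $L$ circles. So Theorem~\ref{thm:lower} gives $L_N(p)\ge(p-o(1))\kappa^{N-o(N)}$, and the sets $\Omega_N$ of Theorem~\ref{thm:upper} give $L_N(p)\le\kappa^{N+o(N)}$.
\end{proof}

In this sense the Heisenberg bispectrum falls short of determining a typical orbit by $\log_2\kappa\approx0.376$ bits per coordinate, although the invariants of Example~\ref{ex:six} have the same degree and lose nothing. We make no claim about $B^H$ combined with the degree-$N$ invariant $\sum_jx_j^N$ of \cite{katz}, whose modulus imposes one further real equation.

\begin{remark}
The proof of Theorem~\ref{thm:lower} uses only that $F$ is unitary with entries of equal modulus. A typical vector therefore has at least $\kappa^{N-o(N)}$ partners with respect to \emph{any} pair of mutually unbiased bases. Theorem~\ref{thm:upper} uses in addition only the Heisenberg symmetry in Lemma~\ref{lem:minors}. So the optimal list of partners has length $\kappa^{N+o(N)}$ for the Fourier transform on any abelian group of order $N$, including the two-dimensional transform used in imaging.
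\end{remark}

\subsection{Open problems}

\begin{enumerate}
\item We have found the exponent of $L_N(p)$, but for $\nu(x)$ a gap remains between the bases $1.297\ldots$ and $1.835\ldots$. It comes from partners with unusually large Jacobian, which are individually unlikely but might be numerous. Does $\nu(x)^{1/N}$ tend to $\kappa$ in probability?
\item Does Theorem~\ref{thm:upper} hold for every pair of mutually unbiased bases? It would be enough to extend Lemma~\ref{lem:minors}.
\end{enumerate}

\end{document}
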